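# Estimation Error Alone Suffices as a Penalty for Nested Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett (2008) showed that penalized empirical risk minimization over nested classes satisfies an oracle inequality with leading constant one and a fast rate, provided that true and empirical excess risks are uniformly comparable on each class. We show that this proviso can be replaced by a bound on the estimation error alone. For any bounded loss and any nested classes, every distribution-free bound on the estimation error, down to the order $1/n$, is a valid complexity penalty once it is multiplied by an absolute constant. No convexity, variance condition or uniform convergence is assumed, the sample is not split, and no logarithmic factor is lost. With a validation sample, the same conclusion holds for bounds that depend on the data or that are valid only near the true distribution. The estimators are arbitrary, except that each must take values in its own class. This requirement is essential: without it, the best possible method loses a factor of order exactly $n^{1/4}$ in the worst case.

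## 1 Introduction

Let $Z,Z_1,\dots,Z_n$ be independent observations from a distribution $P$ on a space $\mathcal Z$. Given a set $\mathcal A$ of decisions and a loss $\ell:\mathcal A\times\mathcal Z\to\mathbb R$, we want a decision $f_n$ whose risk is small. The risk and the empirical risk of $f$ are

$$R(f)=\mathbf E\,\ell(f,Z),\qquad \hat R(f)=\frac1n\sum_{i=1}^n\ell(f,Z_i).$$

Regression, classification and stochastic optimization are special cases. We are given classes $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots\subseteq\mathcal A$ and an estimator $\hat f_k$ for each of them. We call $\hat f_k$ *proper* if it takes values in $\mathcal F_k$. Write

$$R_k^*=\inf_{f\in\mathcal F_k}R(f),\qquad \hat R_k^*=\inf_{f\in\mathcal F_k}\hat R(f),$$

so that the estimation error of $\hat f_k$ is $R(\hat f_k)-R_k^*$. Complexity penalization with penalties $p_k$ returns

$$f_n=\hat f_{\hat m},\qquad \hat m=\arg\min_k\left(\hat R_k^*+p_k\right).\tag{1}$$

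If the estimation error of $\hat f_k$ is at most $\epsilon_k$, an oracle who knows the best class achieves risk at most $\inf_k(R_k^*+\epsilon_k)$. We would like to match this, losing a constant factor in front of $\epsilon_k$ and nothing in front of $R_k^*$.

The difficulty is that $\epsilon_k$ can be of order $1/n$, whereas risks can be estimated only to within $n^{-1/2}$. For classes that are not nested, no selection rule avoids an error of the latter order (see Theorem 2.1 in Rigollet and Tsybakov, 2012). For nested classes there is the following result.

**Theorem 1** (Bartlett, 2008). *Let $\hat f_k$ and $f_k^*$ minimize $\hat R$ and $R$ over $\mathcal F_k$, let $0<\epsilon_1\le\epsilon_2\le\cdots$, and take $p_k=7\epsilon_k/2$. On the event that, for all $k$ and all $f\in\mathcal F_k$,*

$$\begin{aligned}R(f)-R(f_k^*)&\le 2\big(\hat R(f)-\hat R(f_k^*)\big)+\epsilon_k,\\ \hat R(f)-\hat R(f_k^*)&\le 2\big(R(f)-R(f_k^*)\big)+\epsilon_k,\end{aligned}\tag{2}$$

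*we have $R(f_n)\le\inf_k(R_k^*+9\epsilon_k)$.*

Condition (2) implies that the estimation error is at most $\epsilon_k$, but it asks for much more. It is a relative form of uniform convergence, usually derived from a bound on the variance of the excess loss together with a bound on a local complexity (Bartlett et al., 2005). The smallest $\epsilon_k$ that it allows can be far larger than the estimation error (Bartlett and Mendelson, 2006).

An example in the style of Shalev-Shwartz et al. (2010) shows how wide the gap can be. Let $f$ range over the unit ball of $\ell_2$, let $Z$ be a sequence of independent fair bits, and let

$$\ell(f,z)=\Big(\sum_jz_jf_j^2\Big)^{1/2}+\frac{\|f\|^2}2 .$$

Almost surely some coordinate $j$ is zero in every observation. The point $e_j/2$ then has excess risk $3/8$ and empirical excess risk $1/8$, so (2) requires $\epsilon_k\ge1/8$. Yet the loss is strongly convex and Lipschitz, so the empirical minimizer has estimation error $O(n^{-1}\log n)$ under every distribution (Klochkov and Zhivotovskiy, 2021).

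The other fast-rate results that we know of also assume more than a bound on the estimation error. Koltchinskii (2006) uses local Rademacher complexities. Arlot and Bartlett (2011) require the penalty to dominate both the overfitting of the empirical minimizer and a variance term. The analysis of the hold-out by Blanchard and Massart (2006) uses a margin condition relative to the Bayes decision, and has leading constant larger than one. Aggregation gives leading constant one for arbitrary estimators, but it relies on curvature of the loss (see, for example, Lecué and Rigollet, 2014).

We show that a distribution-free bound on the estimation error is enough. If proper estimators have estimation errors at most $\epsilon_k$ under every distribution, then rule (1), with $p_k$ a constant multiple of $\epsilon_k$, satisfies the oracle inequality. Nothing else is assumed about the classes, the estimators or the bounded loss. The reason is that such a guarantee applies to perturbations of $P$ and to reweighted versions of the sample, as well as to $P$ itself. The perturbations yield a variance bound, and the reweighted samples yield a bound on overfitting. Together these give a version of (2) for one function at a time, which is all that nested classes need.

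We also determine what happens when the remaining hypotheses are relaxed. Bounds that are local or data-dependent are valid penalties for the risk on a validation sample. For improper estimators, no method satisfies such an oracle inequality.

## 2 Oracle inequalities

Throughout, the classes are nonempty and nested, and estimators may be randomized. We assume that there are numbers $0<b_1\le b_2\le\cdots$ with

$$|\ell(f,z)-\ell(g,z)|\le b_k\qquad\text{for all }f,g\in\mathcal F_k,\ z\in\mathcal Z .$$

Only differences of losses matter, so we may subtract the loss of a fixed member of $\mathcal F_1$ to make all risks finite. We fix confidence parameters $x_k\ge2$ with $\sum_ke^{-x_k}<\infty$. The minima over $k$ below are then attained, and ties may be broken arbitrarily. As usual, we assume that suprema are measurable and that near-maximizers can be chosen measurably. This is automatic for countable classes.

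**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $\epsilon_k\ge b_kx_k/n$, and let $\hat f_k$ be proper estimators such that, for every distribution,*

$$\Pr\left(R(\hat f_k)>R_k^*+\epsilon_k\right)\le e^{-x_k}.\tag{3}$$

*Define $f_n$ by (1) with $p_k=c\,\epsilon_k$. Then for every distribution, with probability at least $1-2\sum_ke^{-x_k}$,*

$$R(f_n)\le\inf_k\left(R_k^*+5p_k\right).$$

When the $\hat f_k$ are empirical minimizers, this is the method of Theorem 1. The hypothesis and the conclusion use the same sample size and, up to a factor of two, the same total failure probability. The $\epsilon_k$ need not increase. Since they may be the smallest values for which (3) can be achieved, a single method attains the minimax rate of proper estimation, or $b_kx_k/n$ if that is larger, for all classes in the hierarchy at once. Our value of $c$ is large, about $2.5\cdot10^6$, and we have not tried to reduce it.

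For example, let the $\mathcal F_k$ be closed convex subsets of a Hilbert space on which the loss is $\lambda_k$-strongly convex and $L_k$-Lipschitz. Loss differences on $\mathcal F_k$ are at most $4L_k^2/\lambda_k$. Klochkov and Zhivotovskiy (2021) show that the empirical minimizer satisfies (3) with $\epsilon_k=O(L_k^2x_k\log n/(\lambda_kn))$. Theorem 2 gives an oracle inequality with this remainder, although (2) can fail for every $\epsilon_k$ below a constant.

The term $b_kx_k/n$ cannot be removed. Let $\mathcal Z=\{0,1\}$, $\ell(g,z)=z$, $\ell(f,z)=\eta$, $\mathcal F_1=\{g\}$ and $\mathcal F_2=\{f,g\}$, with $\eta>0$ tiny. The constant estimators $g$ and $f$ have estimation errors $0$ and at most $\eta$. A method that matches the first must return $g$ on a sample of zeros. When $P(Z=1)=x/n$, this costs $x/n-\eta$ with probability $(1-x/n)^n$.

Some fast rates, such as those for classification with low noise, hold only for favorable distributions, and the corresponding bounds are computed from the data. The next theorem covers arbitrary bounds of this kind. We write $Pu=\int u\,dP$, write $R_Q$ for the risk under $Q$, and define the neighborhood

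$$\mathcal N(P,x)=\left\{(1+u)P:\ Pu=0,\ |u|\le\tfrac12,\ Pu^2\le\frac{8x}n\right\}.$$

Let $\tilde R$ be the empirical risk on a second, independent sample of size $n$.

**Theorem 3.** *Fix $P$. For each $k$, let a proper estimator $\hat f_k$ and a number $\hat\epsilon_k\ge b_kx_k/n$ be computed from the first sample. Suppose that, whenever this sample is drawn from some $Q\in\mathcal N(P,x_k)$,*

$$\Pr\Big(R_Q(\hat f_k)>\inf_{f\in\mathcal F_k}R_Q(f)+\hat\epsilon_k\Big)\le e^{-20x_k}.$$

*Let $f_n=\hat f_{\hat m}$, where $\hat m$ minimizes $\tilde R(\hat f_k)+7\hat\epsilon_k$. Then under $P$, with probability at least $1-2\sum_kke^{-x_k}$,*

$$R(f_n)\le\inf_k\left(R_k^*+29\,\hat\epsilon_k\right).$$

In particular, the theorem applies to every distribution-free upper confidence bound on the estimation error, however it was obtained.

Under this weaker kind of hypothesis, rule (1) can fail. Take the quadratic loss, with $X$ uniform on $n^3$ points and $Y$ an independent random sign. Let $\mathcal F_1=\{0\}$, and let $\mathcal F_2$ consist of all functions into $[-a,a]$, where $a=n^{-1/3}$. For fixed $x$ and large $n$, every member of $\mathcal F_2$ has excess risk at most $2a^2$ throughout $\mathcal N(P,x)$. But $\hat R_1^*-\hat R_2^*=2a-a^2$ whenever the $X_i$ are distinct. So a penalty of order $a^2$ selects $\mathcal F_2$, and an empirical minimizer with values $\pm a$ has risk $R_1^*+n^{-2/3}$.

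Finally, we ask whether the estimators have to be proper.

**Theorem 4.** *Let the loss take values in $[0,1]$. Consider $M$ nested classes, with estimators $\hat f_k$ that take values anywhere in $\mathcal A$ and satisfy (3) for every distribution, with $x_k=x\ge2$ and $\epsilon_k\ge x/n$.*

*(a) There is a method using $2n$ observations for which, with probability at least $1-3Me^{-x}$,*

$$R(f_n)\le\min_k\left(R_k^*+4n^{1/4}\epsilon_k\right).$$

*(b) For each $x\ge 2$ and all sufficiently large $n$, there is such a problem with $M=2$ that has the following property. For every method using $2n$ observations and taking values in $\mathcal A$, there is a distribution under which, with probability at least $2/5$,*

$$R(f_n)\ge\min_k\left(R_k^*+\frac{n^{1/4}}{32x}\,\epsilon_k\right).$$

Thus the worst-case price of not knowing the best class is a constant factor for proper estimators, and a factor of order $n^{1/4}$ for improper ones.

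## 3 Proofs

### 3.1 Proof of Theorem 2

Until the last step we work with a single class $\mathcal F$ and a proper estimator $\hat f$ satisfying (3). We drop the index $k$ and rescale the loss so that $b=1$. Thus $x\ge2$ and $\epsilon\ge x/n$. Write $\ell_f=\ell(f,\cdot)$ and, for a finite signed measure $Q$,

$$\Phi(Q)=\inf_{f\in\mathcal F}Q\ell_f,\qquad \Delta_Q(f)=Q\ell_f-\Phi(Q).$$

The functional $\Phi$ is concave.

We begin with a variance bound. It is known that two well-separated risk minimizers force a slow rate (Lee et al., 1998; Mendelson, 2008; see also van Erven et al., 2015). The following lemma makes this idea quantitative by repeating a two-point argument along a segment of distributions.

**Lemma 5.** *Let $B=257n\epsilon/x$. For every distribution $Q$ and all $f,g\in\mathcal F$,*

$$Q(\ell_f-\ell_g)^2\le B\left(\Delta_Q(f)+\Delta_Q(g)+\epsilon\right).$$

*Proof.* Put $h=\ell_f-\ell_g$, $v=\operatorname{var}_Q(h)\le 1$, $D=\Delta_Q(f)+\Delta_Q(g)$ and $\beta=n\epsilon/x\ge1$. Since $(Qh)^2\le|Qh|\le D$, it suffices to show that $v>256\beta\epsilon$ implies $v\le256\beta D$.

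Suppose that $v>256\beta\epsilon$. Then $\tau=\sqrt{x/(nv)}<1/(16\beta)$. Let $u=(h-Qh)/4$, so that $|u|\le1/2$. For $|s|\le1$, define $Q_s=(1+su)Q$ and $\phi(s)=\Phi(Q_s)$. If $|s|+\tau\le1$, the Hellinger affinity of $Q_{s+\tau}$ and $Q_{s-\tau}$ is

$$Q\sqrt{(1+su)^2-\tau^2u^2}\ \ge\ 1-2\tau^2Qu^2\ =\ 1-\frac x{8n}.$$

Here $x/n=\tau^2v\le1$. By Le Cam's inequality,

$$\int\min\left(dQ_{s+\tau}^n,dQ_{s-\tau}^n\right)\ge\frac12\Big(1-\frac x{8n}\Big)^{2n}\ge\frac12e^{-2x/7}>2e^{-x}.$$

By (3), some value $f'$ of the estimator therefore has excess risk at most $\epsilon$ under both distributions. Since $f'\in\mathcal F$,

$$2\phi(s)\le2Q_s\ell_{f'}=Q_{s+\tau}\ell_{f'}+Q_{s-\tau}\ell_{f'}\le\phi(s+\tau)+\phi(s-\tau)+2\epsilon .$$

Choose an integer $j$ such that $t=j\tau$ lies in $[1/(32\beta),1/(16\beta)]$. Sum the last inequality over $s=i\tau$, $|i|<j$, with weights $j-|i|$. This gives

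$$2\phi(0)\le\phi(t)+\phi(-t)+2j^2\epsilon .$$

On the other hand, $\phi(t)+\phi(-t)\le Q_t\ell_g+Q_{-t}\ell_f=Q\ell_f+Q\ell_g-tv/4$. Hence

$$\frac{tv}4\le D+2j^2\epsilon=D+2t^2\beta v\le D+\frac{tv}8,$$

and so $v\le8D/t\le256\beta D$. ∎

Next we bound the expected amount by which the minimal empirical risk falls below the minimal risk,

$$O_m(P)=\Phi(P)-\mathbf E\,\Phi(\hat P_m),$$

where $\hat P_m$ is the empirical measure of $m$ observations from $P$. The idea of running an estimator on an empirical measure appears in the main converse lemma of Shalev-Shwartz et al. (2010) and in Theorem 13 of Liang et al. (2015). The former loses a power of the sample size, and the latter bounds a difference of two complexities. We avoid both losses by giving the points random weights, as in the Bayesian bootstrap of Rubin (1981).

Fix $P$, let $N=1200n$, and let $Z_1,\dots,Z_N$ be independent with distribution $P$. For $w\in[0,\infty)^N$, define

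$$\gamma(w)=\Phi(P)-\mathbf E\,\Phi\Big(P+\sum_{i=1}^Nw_i(\delta_{Z_i}-P)\Big).$$

This function is symmetric and convex, and $\gamma(0)=0$. By Jensen's inequality, as a function of any one coordinate it is smallest at zero. It is therefore nonnegative and nondecreasing in each coordinate, and $\gamma(2w)\ge2\gamma(w)$. Averaging over permutations of $m$ coordinates shows that

$$\gamma(w)\ge O_m(P)\quad\text{if $w$ is a probability vector with at most $m\le N$ nonzero entries.}\tag{4}$$

Let $W$ be uniform on the set of probability vectors in $\mathbb R^N$. Given $W$, draw $n$ indices independently from $W$, and let $K_i$ be the number of times that $i$ is drawn.

**Lemma 6.** $\mathbf E\,\gamma(2K/N)\le\frac23\,\mathbf E\,\gamma(W)$.

*Proof.* The vector of counts after $s$ such draws is uniform on the nonnegative integer vectors with sum $s$. For $s\ge n$, this uniform distribution therefore stochastically dominates that of $K$.

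Write $W_i=T_i/T$, where the $T_i$ are independent standard exponentials and $T=\sum_iT_i$. Let $\Gamma_i=\lfloor T_i/5\rfloor$ and $S=\sum_i\Gamma_i$. The $\Gamma_i$ are independent geometric variables, and they are independent of the remainders $T_i-5\Gamma_i$. So, given $S$ and the remainders, $\Gamma$ is uniform on the nonnegative integer vectors with sum $S$.

The event $E=\{S\ge n,\ T\le5N/4\}$ is determined by $S$ and the remainders, and on it $W\ge4\Gamma/N$ coordinatewise. Thus

$$\mathbf E\,\gamma(W)\ge\Pr(E)\,\mathbf E\,\gamma(4K/N)\ge2\Pr(E)\,\mathbf E\,\gamma(2K/N).$$

The number of nonzero $\Gamma_i$ is binomial with mean $Ne^{-5}\ge8n$. Chebyshev's inequality gives $\Pr(S<n)\le8/49$ and $\Pr(T>5N/4)\le16/N$. Hence $\Pr(E)\ge3/4$. ∎

An estimator that sees only $n$ draws from the weighted sample can thus realize at most two thirds of the available overfitting. By (3), it must realize nearly all of it, so there cannot be much.

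**Lemma 7.** *For every $P$, we have $O_N(P)\le63\epsilon$.*

*Proof.* Take $W$ and the drawn indices independent of the $Z_i$, and let $Q=\sum_iW_i\delta_{Z_i}$. Run the estimator on the $n$ points with the drawn indices. Given $W$ and the $Z_i$, these points are an i.i.d. sample from $Q$.

Let $\mathcal G$ be generated by the drawn indices, the corresponding points and the randomization of the estimator. Given $\mathcal G$, the vector $W$ is Dirichlet with parameters $K_i+1$. The undrawn points are independent of it and of each other, with distribution $P$. Hence

$$\bar Q:=\mathbf E[Q\mid\mathcal G]=P+\sum_iV_i(\delta_{Z_i}-P),\qquad V_i=\frac{K_i+1}{N+n}\mathbf 1\{K_i\ge1\}\le\frac{2K_i}N .$$

Moreover, for a bounded function $\psi$ determined by $\mathcal G$,

$$\operatorname{var}(Q\psi\mid\mathcal G)\le\frac{2\bar Q\psi^2}N.\tag{5}$$

To see this, condition further on all the $Z_i$. The Dirichlet weights contribute at most $\bar Q\psi^2/(N+n+1)$ on average. The variance of the conditional mean is at most $\sum_{i:K_i=0}P\psi^2/(N+n)^2\le\bar Q\psi^2/(N+n)$.

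Fix $f^*\in\mathcal F$ with $\Delta_P(f^*)\le\epsilon$. Let $h=\ell_{f^*}-\ell_{\hat f}$, $\lambda=1/(10B)$ and $\psi=h-\lambda h^2$, so that $|\psi|\le2|h|$. We have

$$Q\psi-\bar Qh=(Q\psi-\bar Q\psi)-\lambda\bar Qh^2 .$$

Using (5) and the inequality $(y-a)_+\le y^2/(4a)$, we get

$$\mathbf E\,(Q\psi-\bar Qh)_+\le\frac2{\lambda N}\le3\epsilon .$$

(When $\bar Qh^2=0$, the variable on the left vanishes almost surely.)

On the event $\Delta_Q(\hat f)\le\epsilon$, we have $Qh\ge\Delta_Q(f^*)-\epsilon$, and Lemma 5 gives $Qh^2\le B(\Delta_Q(f^*)+2\epsilon)$. So $Q\psi\ge0.9\,\Delta_Q(f^*)-1.2\,\epsilon$ on this event. Also, $\bar Qh\le\Delta_{\bar Q}(f^*)$ because $\hat f\in\mathcal F$. Therefore

$$0.9\,\Delta_Q(f^*)\,\mathbf 1\{\Delta_Q(\hat f)\le\epsilon\}\le\Delta_{\bar Q}(f^*)+1.2\,\epsilon+(Q\psi-\bar Qh)_+ .$$

Given $Q$, the event has probability at least $1-e^{-2}$, and $0.9(1-e^{-2})>3/4$. Furthermore,

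$$\mathbf E\,\Delta_Q(f^*)=\Delta_P(f^*)+\mathbf E\,\gamma(W),\qquad \mathbf E\,\Delta_{\bar Q}(f^*)=\Delta_P(f^*)+\mathbf E\,\gamma(V).$$

Taking expectations and applying Lemma 6,

$$\tfrac34\,\mathbf E\,\gamma(W)\le\mathbf E\,\gamma(V)+5.2\,\epsilon\le\tfrac23\,\mathbf E\,\gamma(W)+5.2\,\epsilon .$$

So $\mathbf E\,\gamma(W)\le63\epsilon$, and (4) completes the proof. ∎

We need this bound for samples smaller than $N$. We get it by resampling repeatedly until few distinct points remain. The computation is the familiar one for the genealogy of the Wright–Fisher model (Kingman, 1982).

**Lemma 8.** *For every $P$ and $1\le m\le N$, we have $mO_m(P)\le c_0n\epsilon$, where $c_0=8\cdot1200\cdot63$.*

*Proof.* Call $Z_1,\dots,Z_N$ the first generation. Each of the $N$ members of a later generation copies an independently and uniformly chosen member of the previous one. The empirical measure of generation $t$ is $\sum_iw_i\delta_{Z_i}$, with $w$ independent of the $Z_i$. Applying Lemma 7 conditionally at each step gives $\mathbf E\,\gamma(w)\le63t\epsilon$.

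Let $A_j$ be the number of ancestors of generation $t$ in generation $t-j$. Then $A_0=N$, and $w$ has $A_{t-1}$ nonzero entries. We have

$$\mathbf E[A_{j+1}-1\mid A_j]=(N-1)\left(1-(1-1/N)^{A_j-1}\right).$$

Put $y_j=\mathbf E(A_j-1)/(N-1)$. Since $(1-1/N)^{N-1}\ge1/e$, Jensen's inequality gives

$$y_{j+1}\le1-e^{-y_j}\le\frac{2y_j}{2+y_j},$$

and by induction $y_j\le2/(j+2)$.

Take $t=\lfloor4N/m\rfloor$. Then $\mathbf E(A_{t-1}-1)\le2N/(t+1)\le m/2$, so $A_{t-1}\le m$ with probability at least $1/2$. By (4), $O_m(P)/2\le\mathbf E\,\gamma(w)\le63\epsilon\cdot4N/m$. ∎

To pass from expectations to high probability, we need a concentration inequality. An empirical minimizer may have large risk, so Lemma 5 does not control its variance under $P$. It does control its *empirical* second moment, and the next inequality involves only that. A related inequality of Panchenko (2003) involves both. The proof uses the coupling method of Marton (1996).

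**Lemma 9.** *Let $\mathcal H$ be a class of functions from $\mathcal Z$ to $[-1,1]$. Let $\xi_1,\dots,\xi_n$ be independent fair $\{0,1\}$-valued variables, independent of the sample, and put $\Lambda=\mathbf E\sup_{h\in\mathcal H}\sum_i\xi_ih(Z_i)$. For all $\lambda,x>0$, with probability at least $1-e^{-x}$,*

$$\sup_{h\in\mathcal H}\sum_{i=1}^n\left(h(Z_i)-\lambda h(Z_i)^2\right)\le2\Lambda+\Big(2+\frac1\lambda\Big)x .$$

*Proof.* Suppose that the inequality fails with probability $p>0$. For the rest of the proof, draw $(Z_1,\dots,Z_n)$ conditionally on failure, and let $\hat h\in\mathcal H$ be a function of this sample that violates the inequality.

Let $q_i$ be the conditional density of $Z_i$ given $Z_1,\dots,Z_{i-1}$, with respect to $P$. With $\kappa(q)=q\log q-q+1$, the chain rule for relative entropy gives

$$\sum_i\mathbf E\,P\kappa(q_i)=\log(1/p).$$

Define $a(q)=\min\{1,1/(2q)\}$. From $\kappa(q)\ge(q-1)^2/(2\max\{q,1\})$ it follows that

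$$\left(\tfrac12-q\right)_+\le\kappa(q),\qquad q\left(a(q)-\tfrac12\right)^2\le\kappa(q).$$

So the variables $d_i=P(\frac12-q_i)_+$ and $a_i=a(q_i(Z_i))$ satisfy

$$\sum_i\mathbf E\,d_i\le\log(1/p),\qquad\sum_i\mathbf E\left(a_i-\tfrac12\right)^2\le\log(1/p).\tag{6}$$

Add to $\mathcal Z$ a point $\circ$ at which every $h$ vanishes. Given the sample, generate $U_1,\dots,U_n$ independently as follows. With probability $a_i$, set $U_i=Z_i$. Otherwise, draw $U_i$ from the normalization of the measure $(\frac12-q_i)_+P+\frac12\delta_\circ$.

Given $(Z_j,U_j)_{j<i}$, the second alternative has probability $\frac12+d_i$, which is the mass of this measure. The conditional distribution of $U_i$ is therefore

$$\min\{q_i,\tfrac12\}P+(\tfrac12-q_i)_+P+\tfrac12\delta_\circ=\tfrac12P+\tfrac12\delta_\circ .$$

Thus the $U_i$ are i.i.d., and $\Lambda=\mathbf E\sup_h\sum_ih(U_i)$. The probability that $U_i$ is a newly drawn point of $\mathcal Z$ is $\mathbf E\,d_i$, so

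$$\Lambda\ge\mathbf E\sum_i\hat h(U_i)\ge\mathbf E\sum_ia_i\hat h(Z_i)-\sum_i\mathbf E\,d_i .$$

Now use $2ah\ge h-\lambda h^2-(a-\frac12)^2/\lambda$, the choice of $\hat h$, and (6). This gives

$$2\Lambda\ge2\Lambda+\Big(2+\frac1\lambda\Big)\big(x-\log(1/p)\big),$$

and hence $p\le e^{-x}$. ∎

We can now prove the substitute for (2). It concerns one fixed function, but it compares that function with the minimum over the whole class. Write $\Delta=\Delta_P$ and $\hat\Delta=\Delta_{\hat P_n}$, and let $c_1=4c_0+1033$.

**Lemma 10.** *For every $P$ and every fixed $g\in\mathcal F$, each of the following holds with probability at least $1-e^{-x}$:*

$$\hat\Delta(g)\le2\Delta(g)+c_1\epsilon,\tag{7}$$

$$\Delta(g)\le2\hat\Delta(g)+c_1\epsilon.\tag{8}$$

*Proof.* Let $\lambda=1/(2B)$, so that $x/(\lambda n)=514\epsilon$. Apply Lemma 9 to $\mathcal H=\{\ell_g-\ell_f:f\in\mathcal F\}$. Given that exactly $m\ge1$ of the $\xi_i$ equal one, the supremum defining $\Lambda$ has expectation $m(\Delta(g)+O_m(P))$. So Lemma 8 gives $\Lambda\le n\Delta(g)/2+c_0n\epsilon$.

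Next apply Lemma 5 with $Q=\hat P_n$ to a sequence of functions $f$ with $\hat\Delta(f)\to0$. This shows that the supremum in Lemma 9 is at least $n(\hat\Delta(g)-\epsilon)/2$. Hence, with probability at least $1-e^{-x}$,

$$\frac{\hat\Delta(g)-\epsilon}2\le\Delta(g)+2c_0\epsilon+516\epsilon,$$

which is (7).

For (8), fix $f^*\in\mathcal F$ with $\Delta(f^*)\le\epsilon$ and let $h=\ell_g-\ell_{f^*}$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, Chernoff's bound gives, with probability at least $1-e^{-x}$,

$$\hat\Delta(g)\ge\hat P_nh\ge Ph-\lambda Ph^2-\frac x{\lambda n}.$$

We have $Ph\ge\Delta(g)-\epsilon$, and $Ph^2\le B(\Delta(g)+2\epsilon)$ by Lemma 5. So the right side is at least $\Delta(g)/2-516\epsilon$. ∎

It remains to compare the classes. As in Bartlett (2008), we treat separately the cases in which the selected class is too large and too small.

*Proof of Theorem 2.* Let $c=c_1+2$, and let $k$ minimize $R_k^*+5p_k$. For each $j$, fix $g_j\in\mathcal F_j$ with $R(g_j)\le R_j^*+\epsilon_j$. Call an index $j<k$ *bad* if

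$$\epsilon_j\le\epsilon_k\quad\text{and}\quad R_j^*>R_k^*+(5c-1)\epsilon_k .$$

Let $i$ be the largest bad index, if there is one. None of these choices depends on the data. With probability at least $1-2\sum_je^{-x_j}$, all of the following hold:

- $R(\hat f_j)\le R_j^*+\epsilon_j$ for every $j$;
- (7) for $g_k$ in the class $\mathcal F_j$, for every $j>k$;
- if $i$ exists, (7) for $g_i$ in $\mathcal F_i$ and (8) for $g_i$ in $\mathcal F_k$.

On this event, it suffices to show that $j=\hat m$ satisfies $R_j^*+\epsilon_j\le R_k^*+5c\epsilon_k$. This is clear if $j=k$.

If $j>k$, the definition of $\hat m$ and (7) give

$$c(\epsilon_j-\epsilon_k)\le\hat R_k^*-\hat R_j^*\le\hat R(g_k)-\hat R_j^*\le2(R_k^*+\epsilon_k-R_j^*)+(c-2)\epsilon_j .$$

Rearranging, $R_j^*+\epsilon_j\le R_k^*+(1+c/2)\epsilon_k$.

If $j<k$, then $0\le\hat R_j^*-\hat R_k^*\le c(\epsilon_k-\epsilon_j)$. So $\epsilon_j\le\epsilon_k$, and we need only show that $j$ is not bad. If it were, we would have $j\le i$, and (7) would give

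$$\hat R(g_i)\le\hat R_i^*+c\epsilon_i\le\hat R_j^*+c\epsilon_k\le\hat R_k^*+2c\epsilon_k .$$

Then (8) would give $R_i^*\le R(g_i)\le R_k^*+(5c-2)\epsilon_k$, which is impossible because $i$ is bad. ∎

### 3.2 Proof of Theorem 3

Let $r_k$ be an $e^{-x_k}$-quantile of $\hat\epsilon_k$ under $P$, so that

$$\Pr(\hat\epsilon_k<r_k)\le e^{-x_k}\le\Pr(\hat\epsilon_k\le r_k).$$

The bound is unlikely to fall below $r_k$. But it is at most $r_k$ often enough for the two-point argument to apply.

**Lemma 11.** *For fixed $f,g\in\mathcal F_k$, with probability at least $1-2e^{-x_k}$,*

$$\left|\tilde R(f)-\tilde R(g)-R(f)+R(g)\right|\le\frac{R(f)+R(g)}2-R_k^*+r_k+\frac{5b_kx_k}n .$$

*Proof.* Drop the index $k$ and rescale so that $b=1$. Let $h=\ell_f-\ell_g$ and $v=\operatorname{var}_P(h)$, which we may assume positive. Put

$$\tau=\min\left\{1,\sqrt{128x/(nv)}\right\},\qquad u=\frac{\tau(h-Ph)}4 .$$

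Both $Q_\pm=(1\pm u)P$ lie in $\mathcal N(P,x)$, and $P\big(1/(1\pm u)\big)\le1+2Pu^2\le1+16x/n$. By the Cauchy–Schwarz inequality, an event of probability at most $e^{-20x}$ under $Q_+^n$ or $Q_-^n$ has probability at most $e^{-2x}$ under $P^n$.

Since $2e^{-2x}<e^{-x}$, there is an outcome for which $\hat\epsilon\le r$ and the bound is correct for both $Q_+$ and $Q_-$. So some $f'\in\mathcal F$ has excess risk at most $r$ under both, and

$$2R^*\le Q_+\ell_{f'}+Q_-\ell_{f'}\le Q_+\ell_g+Q_-\ell_f+2r=R(f)+R(g)-\frac{\tau v}4+2r .$$

That is, $\tau v/4\le D$, where $D=R(f)+R(g)-2R^*+2r$.

If $\tau<1$, this says that $\sqrt{2vx/n}\le D/2$. If $\tau=1$, it gives $\sqrt{2vx/n}\le\sqrt{8Dx/n}\le D/2+4x/n$. By Bernstein's inequality, the deviation in the lemma is at most $\sqrt{2vx/n}+2x/(3n)$ with the stated probability. ∎

*Proof of Theorem 3.* Condition on the first sample and apply Lemma 11 to $\hat f_j,\hat f_k\in\mathcal F_k$, for every pair $j<k$. With probability at least $1-2\sum_kke^{-x_k}$, all of these inequalities hold, and in addition $r_k\le\hat\epsilon_k$ and $R(\hat f_k)\le R_k^*+\hat\epsilon_k$ for every $k$.

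For $j<k$, put $d=R(\hat f_j)-R(\hat f_k)$ and $\tilde d=\tilde R(\hat f_j)-\tilde R(\hat f_k)$. On the event above,

$$|\tilde d-d|\le\frac d2+7\hat\epsilon_k .$$

If $\hat m=j$, then $\tilde d\le7\hat\epsilon_k$, and so $d\le28\hat\epsilon_k$. If $\hat m=k$, then $\tilde d\ge7(\hat\epsilon_k-\hat\epsilon_j)$, and so $-d\le14\hat\epsilon_j/3$. Hence, for every index $l$,

$$R(f_n)\le R(\hat f_l)+28\hat\epsilon_l\le R_l^*+29\hat\epsilon_l .\qquad∎$$

### 3.3 Proof of Theorem 4

*Proof of (a).* Let $k_0$ be the largest index with $\epsilon_{k_0}\le(x/n)^{3/4}$, or $k_0=1$ if there is none. Let $t=\sqrt{2x/n}$, and select the index $k\ge k_0$ that minimizes $\tilde R(\hat f_k)+t\,\mathbf 1\{k>k_0\}$.

By (3) and Hoeffding's inequality, with the stated probability we have $R(\hat f_k)\le R_k^*+\epsilon_k$ and $|\tilde R(\hat f_k)-R(\hat f_k)|\le t/2$ for all $k$. Then $R(f_n)\le R(\hat f_{k_0})$. This settles the case $k=k_0$, and for $k<k_0$ it gives

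$$R(f_n)\le R_k^*+(x/n)^{3/4}\le R_k^*+n^{1/4}\epsilon_k .$$

For $k>k_0$ we have $\sqrt{x/n}\le n^{1/4}\epsilon_k$, so $R(f_n)\le R(\hat f_k)+2t\le R_k^*+4n^{1/4}\epsilon_k$. ∎

For the lower bound, we build an improper estimator that pays a small fee to exploit a signal too weak to be detected. No method can tell whether the fee is worth paying.

*Proof of (b).* Let $\mathcal Z=\{1,\dots,n\}\times\{-1,1\}$, $s=n^{-1/4}/2$ and $\varphi=n^{-3/4}$. The loss is $1/2$ minus one quarter of a *gain*. There are three kinds of decisions, with the following gains at $(i,y)$:

- $f_0$, with gain $0$;
- $f_v$ for $v\in\{-1,1\}^n$, with gain $syv_i/2-s^2/4$;
- $a_u$ for $u\in[-1,1]^n$, with gain $yu_i-\varphi$.

Let $\mathcal F_1=\{f_0\}$, and let $\mathcal F_2$ consist of $f_0$ and all the $f_v$. Take $\hat f_1=f_0$ and $\epsilon_1=x/n$. Take $\hat f_2=a_{\hat u}$ and $\epsilon_2=\varphi$. Here $\hat u_i$ is the average label of the $n_i$ observations with first coordinate $i$, and $\hat u_i=0$ if $n_i=0$.

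We first verify (3) for $\hat f_2$. For an arbitrary distribution, let $\rho_i$ be the probability of $i$ and $\eta_i$ the conditional mean of its label, omitting indices with $\rho_i=0$. Put $\theta=\sum_i\rho_i|\eta_i|$. The largest expected gain in $\mathcal F_2$ is

$$\max\{0,\ s\theta/2-s^2/4\}\le\theta^2/4 .$$

The expected gain of $\hat f_2$ on a new observation is $G-\varphi$, where $G=\sum_i\rho_i\eta_i\hat u_i$. Let $\pi_i=\Pr(n_i\ge1)\ge n\rho_i/(1+n\rho_i)$, so that $\mu:=\mathbf EG=\sum_i\rho_i\eta_i^2\pi_i$. Since $\sum_i\rho_i/\pi_i\le2$, the Cauchy–Schwarz inequality gives $\mu\ge\theta^2/2$.

To bound the variance of $G$, condition on the counts $n_i$. We have

$$\rho_i\,\mathbf E\frac{\mathbf 1\{n_i\ge1\}}{n_i}\le\min\Big\{\rho_i\pi_i,\frac2n\Big\}\le\frac{3\pi_i}n,$$

so the expected conditional variance is at most $3\mu/n$. The conditional mean is $\sum_i\rho_i\eta_i^2\mathbf 1\{n_i\ge1\}$. Its variance is at most $\mu/n$, because the indicators are negatively correlated and $\rho_i(1-\pi_i)\le1/n$. By Chebyshev's inequality, with probability at least $1-e^{-x}$,

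$$G\ge\mu-\sqrt{4\mu e^x/n}\ge\frac\mu2-\frac{2e^x}n\ge\frac{\theta^2}4-\frac{2e^x}n .$$

The estimation error is then at most $(\varphi+2e^x/n)/4$, which is below $\epsilon_2$ for large $n$.

We now use a standard mixture argument (as in Paninski, 2008). Let $P_0$ be uniform on $\mathcal Z$, and let $P_v$ have density $1+sv_iy$ with respect to $P_0$. Let $\bar P$ be the average of $P_v^{2n}$ over $v$. With $v,v'$ independent and uniform on $\{-1,1\}^n$,

$$1+\chi^2(\bar P,P_0^{2n})=\mathbf E\Big(1+\frac{s^2\langle v,v'\rangle}n\Big)^{2n}\le\cosh(2s^2)^n\le e^{1/8}.$$

The total variation distance between $\bar P$ and $P_0^{2n}$ is therefore less than $1/5$. So, for any method, either $f_n\ne f_0$ with probability at least $2/5$ under $P_0$, or $f_n=f_0$ with probability at least $2/5$ under some $P_v$.

For large $n$ we have $s^2/4\ge\varphi$. Then under $P_0$, every decision other than $f_0$ has risk at least

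$$R_1^*+\frac\varphi4=R_1^*+\frac{n^{1/4}\epsilon_1}{4x}.$$

Under $P_v$, the decision $f_0$ has risk

$$R_2^*+\frac{s^2}{16}=R_2^*+\frac{n^{1/4}\epsilon_2}{64}.$$

Since $x\ge2$, both cases give the claimed inequality. ∎
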